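\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G}
\newcommand{\OO}{\mathcal O}
\newcommand{\bA}{\mathbf A}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Obs}{\mathrm{Obs}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}

\title[Minimal control time with degenerate random growth]{Minimal Null Control Time for a Structured Population Model with Degenerate Random Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a linear population model structured by age, size and position, with degenerate spatial diffusion, bounded size-dependent mortality and random growth. The control acts in a box. The diffusion coefficient in the size variable is bounded and measurable and has an integrable inverse on the controlled sizes. Elsewhere it may vanish to any order and on any set. If the controlled ages $(a_1,a_2)$ begin before fertility does, the system is null controllable in every time larger than $a_1+A-a_2+\tau_-+\tau_+$. Here $A$ is the maximal age, $\tau_+$ is the measure of the singular set of the coefficient above the controlled sizes, and $\tau_-\in[0,\infty]$ is determined by the sizes below them. If all controlled ages are juvenile and fertility lasts until age $A$, this is exactly the minimal time. The main tool is a Lebeau--Robbiano argument for product systems in which one factor is only required to have summable reciprocal eigenvalues.
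\end{abstract}

\maketitle

\section{Well-posedness and main results}

Individuals of the same size do not all grow at the same rate. Structured models account for this by a diffusion in the size variable (see e.g.\ \cite{CDMR}), which need not be present at every size. Simpor\'e, El Gantouh and Biccari \cite{SEB} proved a null controllability theorem for deterministic growth and degenerate spatial diffusion. We let growth be random at some sizes and deterministic at others, and we ask for which patterns, and in what time, the population can be driven to zero. The system is
\begin{equation}\label{sys}
\begin{cases}
y_t+y_a+\partial_s\big(y-\kappa(s)y_s\big)-k(x)y_{xx}-b(x)y_x+(\mu_1(a)+\mu_2(s))y=mu,\\
y(0,a,s,t)=y(1,a,s,t)=0,\\
y(x,0,s,t)=\int_0^A\beta(a)y(x,a,s,t)\,da,\\
(y-\kappa y_s)|_{s=0}=0,\qquad \kappa y_s|_{s=S}=0,\\
y(x,a,s,0)=y_0(x,a,s).
\end{cases}
\end{equation}
The unknown is the density at position $x\in(0,1)$, age $a\in(0,A)$, size $s\in(0,S)$ and time $t\in(0,T)$. The control is $u$, and $m$ is the indicator function of
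\[
Q_1=\omega\times(a_1,a_2)\times I,\qquad I=(s_1,s_2),
\]
where $\omega\subset(0,1)$ is a nonempty open interval, $0\le a_1<a_2\le A$ and $0\le s_1<s_2\le S$. The equations of \cite{SEB} correspond to $\kappa=0$. Our hypotheses are the following.

\begin{itemize}
\item[\bf(H1)] $0\le\mu_1\in L^1_{\rm loc}([0,A))$ and $0\le\mu_2\in L^\infty(0,S)$.
\item[\bf(H2)] $0\le\beta\in L^\infty(0,A)$, and $\beta=0$ on $(0,\hat a)$ for some $\hat a\in(0,A)$.
\item[\bf(H3)] $k\in C([0,1])\cap C^1(0,1)$ and $k(x)\ge c\,x^M(1-x)^M$ for some $c>0$ and $M\in(0,2)$. Moreover $b\in C(0,1)$ and $b/k\in L^1(0,1)$.
\item[\bf(H4)] $0\le\kappa\in L^\infty(0,S)$ and $1/\kappa\in L^1(I)$.
\end{itemize}

Set $\gamma(x)=\exp\int_{1/2}^xb/k$ and $\sigma=k/\gamma$, so that $Lf:=kf''+bf'=\sigma(\gamma f')'$. Let
\[
H=L^2\big((0,1),dx/\sigma\big),\qquad K=L^2\big((0,A)\times(0,S);H\big).
\]
With the convention $1/0=\infty$, the \emph{singular set} $Z$ consists of the points of $[0,S]$ having no neighbourhood on which $1/\kappa$ is integrable. It is closed. The components of $(0,S)\setminus Z$ are called \emph{cells}. We write
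\[
W(r,s)=\exp\Big(-\int_r^s\frac{d\xi}{\kappa(\xi)}\Big)\quad(r\le s),\qquad \zeta(s)=|Z\cap(0,s)|.
\]
Thus $W(r,s)=0$ whenever $(r,s)$ meets $Z$.

The size operator in \eqref{sys} is understood as follows. The flux, equal to $y-\kappa y_s$ in the cells and to $y$ on $Z$, belongs to $H^1(0,S)$ and vanishes at $0$, and $\kappa y_s$ tends to $0$ at the right end of each cell. This is the norm resolvent limit of the nondegenerate problems with coefficient $\kappa+\eps$.

\begin{theorem}\label{wp}
Assume {\bf(H1)}--{\bf(H4)}. For $y_0\in K$ and $u\in L^2(0,T;K)$, system \eqref{sys} has a unique mild solution $y\in C([0,T];K)$.
\end{theorem}

Let $z\le s_1$ be the left end of the cell containing $I$. If $z<s_1$, let $\nu_n>0$ and $e_n$ be the eigenvalues and eigenfunctions of
\begin{equation}\label{SL}
(e+\kappa e')'-\mu_2e=-\nu e\ \text{ in }(z,s_1),\qquad (\kappa e')(z+)=0,\qquad e(s_1)=0,
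\end{equation}
normalized by $e_n(z+)=1$. Put
\[
c_n=\Big(\int_z^{s_1}e_n(s)^2\,W(s,s_1)\,ds\Big)^{-1},\qquad
\vartheta=\inf\Big\{t>0:\sum_nc_ne^{-\nu_nt}<\infty\Big\}\in[0,\infty].
\]
If $z=s_1$, put $\vartheta=0$.

\begin{definition}
The two \emph{waiting times} are
\[
\tau_+=|Z\cap(s_2,S)|,\qquad
\tau_-=\begin{cases}z+\vartheta&\text{if }(0,z)\subset Z,\\ +\infty&\text{otherwise.}\end{cases}
\]
\end{definition}

For continuous $\kappa$, the time $\tau_+$ is the measure of $\{s>s_2:\kappa(s)=0\}$. The term $\vartheta$ vanishes if $1/\kappa\in L^1(z,s_1)$, and also if $\kappa$ is comparable to some power of $s-z$ as $s\downarrow z$ (Remark \ref{theta0}).

We call \eqref{sys} \emph{null controllable in time $T$} if for every $y_0\in K$ some $u\in L^2(0,T;K)$ gives $y(T)=0$. The main result is the following.

\begin{theorem}\label{main}
Assume {\bf(H1)}--{\bf(H4)} and set
\[
T_*=a_1+A-a_2+\tau_-+\tau_+\in[0,\infty].
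\]
\begin{enumerate}
\item[(i)] If $a_1<\hat a$, then \eqref{sys} is null controllable in every time $T>T_*$.
\item[(ii)] If $a_2\le\hat a$ and $A\in\supp\beta$, then \eqref{sys} is not null controllable in any time $T<T_*$.
\item[(iii)] If $(a_1,a_2)\ne(0,A)$ and $A\in\supp\beta$, then \eqref{sys} is not null controllable in any time $T<\max\{a_1,A-a_2\}+\tau_-+\tau_+$.
\end{enumerate}
\end{theorem}

Suppose that $a_1<\hat a$ and $A\in\supp\beta$. Then $T_*$ is the minimal time if $a_2\le\hat a$, and also if exactly one of the equalities $a_1=0$, $a_2=A$ holds. In these cases the system is null controllable in some time if and only if $\tau_-<\infty$. For the size equation alone, the waiting times do not add up.

\begin{theorem}\label{scalar}
Let $\kappa,\mu_2\in L^\infty(0,S)$ be nonnegative, with $1/\kappa$ bounded on $I$. With the boundary conditions above, the equation
\begin{equation}\label{size}
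y_t+\partial_s(y-\kappa y_s)+\mu_2y=\one_Iu
\end{equation}
is null controllable in $L^2(0,S)$ if $T>\max\{\tau_-,\tau_+\}$, and is not if $T<\max\{\tau_-,\tau_+\}$.
\end{theorem}

For example, let $\kappa$ be continuous and positive on $[0,s_2]$. The minimal time for \eqref{size} is then $|\{\kappa=0\}|$. It is zero for infinitely many zeros of infinite order forming a null set. It is positive for a Cantor set of positive measure, although the equation is then parabolic on a dense open set.

We do not treat the critical times themselves. For $0<a_1<\hat a<a_2<A$ we only have the bounds (i) and (iii), and we prove no lower bound for \eqref{sys} when $A\notin\supp\beta$ or $(a_1,a_2)=(0,A)$. Hypothesis {\bf(H4)} excludes $\kappa\equiv0$. Also, $\mu_2$ is bounded here, whereas it is not integrable in \cite{SEB}.

\medskip
We turn to earlier work. For age and space, Maity, Tucsnak and Zuazua \cite{MTZ} obtained the time $a_1+A-a_2$ by observing along characteristics. Their abstract version \cite{MTZ2} replaces the heat equation by any null controllable system, provided that its control time fits inside the controlled juvenile ages. The age--size results \cite{SEB,SB,S} build on this method. In \cite{SEB} the sufficient time is $a_1+A-a_2+s_1+S-s_2$, under the restriction $\max\{s_1,S-s_2\}<\min\{a_2,\hat a\}-a_1$. This time is our $T_*$ for $\kappa=\one_I$. When $\kappa=0$, every uncontrolled solution vanishes at time $S$, because newborns inherit the size of their parents. Random growth removes this automatic extinction. For age alone, a minimal time is determined in \cite{O}.

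For $y_t=(x^\alpha y_x)_x$, null controllability requires $\alpha<2$ \cite{CMV}, and a control does not act across an interior zero of order $\alpha\in[1,2)$ \cite{CFM}. Drifts whose ratio to the diffusion is integrable are treated in \cite{CFR}, and in \cite{MRR} for measurable coefficients. For \eqref{size} that condition means $Z=\emptyset$. Theorem \ref{scalar} cannot be expected from uniform estimates in the vanishing viscosity limit, since for constant coefficients these require twice the transport time \cite{KL}. Controllability from product sets is proved in \cite{BBGO} and \cite[Proposition 3.10]{GLMO}, assuming a cost $\exp(CT^{-\alpha})$ for one factor.

The contributions of this paper are, to our knowledge, the following.

$\bullet$ We find the minimal time for a diffusion with drift whose singular set outside the control region is arbitrary.

$\bullet$ We remove the restriction that the size dynamics be controllable within the juvenile ages. The size--space equation can be controlled by waiting slightly longer than $\tau_-$, acting for an arbitrarily short time, and waiting slightly longer than $\tau_+$. The waiting is done by the lineage and may last many generations.

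$\bullet$ Under the hypotheses of (ii), we show that the delays due to age and to size must all be added.

$\bullet$ We localize the control in space without any gap condition, counting law or cost estimate for the size operator (Proposition \ref{muntz}). On $k$ and $b$ we need only {\bf(H3)}, which follows from the assumptions made in \cite{SEB} for well-posedness.

Several ideas are borrowed. Parametrizing solutions by a boundary value is the flatness method of \cite{MRR}. The dyadic iteration is due to Lebeau and Robbiano \cite{LR}, and we use it in the telescoping form of Miller \cite{M}. Divided differences are used against eigenvalue condensation in \cite{BBM}. Minimal times given by the abscissa of a Dirichlet series, as $\vartheta$ is, go back to Dolecki \cite{D}. For a regular diffusion, the product in Lemma \ref{det} is the classical expansion of a hitting time \cite{Ke}.

Section \ref{obs} proves Theorem \ref{wp} and Theorem \ref{main}(i). Section \ref{opt} proves the lower bounds and Theorem \ref{scalar}.

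\section{An observability inequality}\label{obs}

All spaces are complex. We first describe the three factors of the adjoint system.

\emph{Space.} Let $P=-L$ be the operator in $H$ associated with the form $\int\gamma|f'|^2$ on $H^1_0(0,1)$. The function $\gamma$ is bounded above and below, $|f(x)|^2\le x(1-x)\|f'\|_{L^2}^2$, and $x(1-x)/\sigma\in L^1$. Hence $P$ is positive and self-adjoint, with compact resolvent.

\emph{Age.} Let $\mathbb S(t)$ be the adjoint of the Lotka--McKendrick semigroup on $L^2(0,A)$. Put $\pi_1(a)=\exp(-\int_0^a\mu_1)$, and extend functions of age by zero beyond $A$. Then $w(\cdot,t)=\mathbb S(t)w_0$ and its trace $h(t)=w(0,t)$ satisfy
\begin{equation}\label{char}
\pi_1(a)w(a,t)=\pi_1(a+r)w(a+r,t-r)+\int_0^r(\pi_1\beta)(a+\xi)\,h(t-\xi)\,d\xi,\qquad0\le r\le t.
\end{equation}
For $a=0$ and $r=t$, this is a Volterra equation which determines $h\in L^2_{\rm loc}$.

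\emph{Size.} Let $D(\G)$ consist of the $q\in L^2(0,S)$ with the following properties: $q$ is locally absolutely continuous in each cell; the flux $J$, equal to $q+\kappa q'$ in the cells and to $q$ on $Z$, lies in $H^1(0,S)$; $J(S)=0$; and $J-q\to0$ at the left end of each cell. Set $\G q=J'-\mu_2q$.

\begin{proof}[Proof of Theorem \ref{wp}]
In a cell, $v=J-q$ solves $v'=J'-v/\kappa$ and tends to $0$ at the left end. Therefore
\begin{equation}\label{qJ}
q(s)=J(s)-\int_0^sW(r,s)J'(r)\,dr\qquad\text{a.e.\ in }(0,S),
\end{equation}
since on $Z$ the integral vanishes except at right ends of cells. Conversely, \eqref{qJ} defines an element of $D(\G)$ for each $J\in H^1$ with $J(S)=0$. Integrating $\Re(J'\bar v)=\frac12(|v|^2)'+|v|^2/\kappa$ over each cell gives
\begin{equation}\label{energy}
\Re\langle\G q,q\rangle\le-\int_{(0,S)\setminus Z}\kappa|q'|^2.
\end{equation}
By \eqref{qJ}, the operator $-(\G+\mu_2)$ has a bounded inverse, with kernel $1$ for $r>s$ and $W(r,s)$ for $r<s$. So $\G$ generates a contraction semigroup, by the Lumer--Phillips theorem. Transposing the kernel reverses the direction of $s$, so $\G^*$ is the size operator of \eqref{sys}. The kernels for $\kappa+\eps$ converge pointwise and boundedly as $\eps\to0$, which gives the resolvent convergence stated earlier.

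Write $e^{t\bA}=e^{t\G}\otimes e^{-tP}$ on $\mathcal H=L^2(0,S;H)$. The semigroup of \eqref{sys} is the adjoint of $\mathbb S(t)\otimes e^{t\bA}$, and the control operator is bounded. Duhamel's formula gives the solution.
\end{proof}

Let $\CC$ be the multiplication by $\one_{\omega\times I}$ in $\mathcal H$. By duality \cite[Theorem 11.2.1]{TW}, null controllability in time $T$ is equivalent to
\begin{equation}\label{OI}
\|q(T)\|_K^2\le C\int_0^T\!\!\int_{a_1}^{a_2}\|\CC q(a,t)\|_{\mathcal H}^2\,da\,dt,\qquad q(t)=(\mathbb S(t)\otimes e^{t\bA})q_0,\quad q_0\in K.
\end{equation}

\subsection{The size operator}

Let $\Sigma=\{\lambda:|\arg(-\lambda)|\le\pi/4\}\cup\{0\}$, and let $\Gamma$ be its boundary, oriented upwards. Denote by $\OO$ the entire functions, scalar or vector valued, that are bounded by $e^{o(|\lambda|)}$ as $\lambda\to\infty$ in $\Sigma$.

We need some standard facts. Let $\Phi$ be entire, with nonnegative Taylor coefficients, $\Phi(0)>0$, $\log\Phi(r)=o(r)$ as $r\to+\infty$, and only real zeros $-\alpha_n$. Then
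\begin{equation}\label{genus}
\Phi(\lambda)=\Phi(0)\prod_n(1+\lambda/\alpha_n),\qquad\sum_n1/\alpha_n<\infty.
\end{equation}
Indeed, Hadamard's theorem gives $(\Phi'/\Phi)(r)=c-\sum(\alpha_n^{-1}-(r+\alpha_n)^{-1})$, and this nonnegative decreasing function must tend to $0$. Moreover, for suitable radii $r_l\in[2^l,2^{l+1}]$,
\begin{equation}\label{minmod}
|\Phi(\lambda)|\ge e^{-o(|\lambda|)}\qquad\text{on }(\mathbb C\setminus\Sigma)\cup\Gamma\ \text{ and on the circles }|\lambda|=r_l.
\end{equation}
To see this, note that $\sum\min\{1,r/\alpha_n\}=o(r)$. On the first set, use $|1+\lambda/\alpha|\ge\max\{2^{-1/2},1-|\lambda|/\alpha\}$; this bound is uniform over all subproducts. For the circles, use $|\Phi(\lambda)|\ge|\Phi(-|\lambda|)|$ and $r^{-1}\int_r^{2r}\log|1-\xi/\alpha|\,d\xi\ge-C\min\{1,r/\alpha\}$. By \eqref{minmod} and the maximum principle,
\begin{equation}\label{div}
f\in\OO\ \text{ and }\ f/\Phi\ \text{entire}\quad\Longrightarrow\quad f/\Phi\in\OO.
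\end{equation}

On bounded Borel functions on $[0,S]$, with the supremum norm, define
\[
\mathcal Nf(s)=\int_0^s(1-W(r,s))f(r)\,dr,\qquad\rho_\lambda=\lambda(1-\one_Z)+\mu_2,\qquad\mathcal R_\lambda=\sum_{n\ge0}(\mathcal N\rho_\lambda)^n.
\]
The Volterra series converges for every $\lambda$. Put
\[
\psi(\cdot,\lambda)=\mathcal R_\lambda1,\qquad j(s,\lambda)=1+\int_0^s\rho_\lambda\psi,\qquad E(\lambda)=j(S,\lambda),\qquad\Psi(s,\lambda)=e^{\lambda\zeta(s)}\psi(s,\lambda).
\]

The factor $e^{\lambda\zeta}$ accounts for the transport through $Z$. Suppose that $(q,J)$ satisfies \eqref{qJ} and $J'=(\lambda+\mu_2)q-f$, and let a tilde denote multiplication by $e^{-\lambda\zeta}$. Since $q=J$ a.e.\ on $Z$, we have $\tilde J'=\rho_\lambda\tilde q-\tilde f$. Since $\zeta$ is constant on $[r,s]$ when $W(r,s)>0$, the pair $(\tilde q,\tilde J)$ still satisfies \eqref{qJ}. Hence $\tilde q=J(0)+\mathcal N(\rho_\lambda\tilde q-\tilde f)$, and the computation is reversible. In particular, $\Psi$ is the solution for $f=0$ and $J(0)=1$, and its flux is $e^{\lambda\zeta}j$. Imposing $J(S)=0$ gives, when $E(\lambda)\ne0$,
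\begin{equation}\label{res}
(\lambda-\G)^{-1}f=\frac{g_f(\lambda)}{E(\lambda)}\Psi-e^{\lambda\zeta}\mathcal R_\lambda\mathcal N\tilde f,\qquad g_f(\lambda)=\int_0^S\big(\tilde f+\rho_\lambda\mathcal R_\lambda\mathcal N\tilde f\big)\,ds.
\end{equation}

\begin{lemma}\label{det}
The quantities $|\psi|$, $|j|$ and $\|\mathcal R_\lambda\|$ are at most $E(|\lambda|)=e^{o(|\lambda|)}$. There is an infinite sequence $0<\lambda_1\le\lambda_2\le\cdots$ such that
\[
E(\lambda)=E(0)\prod_{n\ge1}(1+\lambda/\lambda_n),\qquad\sum_n1/\lambda_n<\infty.
\]
\end{lemma}

\begin{proof}
The kernel of $\mathcal N$ is nonnegative, so all Taylor coefficients in $\lambda$ are nonnegative. For $\lambda\ge0$ we have $1\le\psi\le j\le E$. This gives the bounds by $E(|\lambda|)$.

For $\lambda>0$, let $\xi=\psi/j\in[0,1]$, so that $\log E(\lambda)=\int_0^S\rho_\lambda\xi$. In a cell, $\xi'=(1-\xi)/\kappa-\rho_\lambda\xi^2$. On a compact subinterval $I'$ of a cell, it follows that $\lambda\int_{I'}\xi^2\le1+\int_{I'}1/\kappa$. Thus $\xi\to0$ in measure outside $Z$ as $\lambda\to\infty$, and $\log E(\lambda)=o(\lambda)$.

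Let $E^\eps$ correspond to $\kappa+\eps$. Its zeros are eigenvalues of a regular Sturm--Liouville problem, so they are real. Dominated convergence in the series solving $\Psi=1+\mathcal N((\lambda+\mu_2)\Psi)$ shows that $E^\eps\to e^{\lambda|Z|}E$ locally uniformly. By Hurwitz's theorem $E$ has only real zeros, and \eqref{genus} applies. Finally, $W(r,s)<1$ for $r<s$ in $I$, so every Taylor coefficient of $E$ is positive. Hence $E$ is not a polynomial.
\end{proof}

Let $E_n(\lambda)=\prod_{i\le n}(1+\lambda/\lambda_i)$, with $E_0=1$. If $F$ is an exponential polynomial and $f$ is entire, then $f(\partial_t)F$ is defined by the power series of $f$. In particular $e^{c\partial_t}F=F(\cdot+c)$. An \emph{elementary solution} is a function
\[
p(s,t)=\Psi(s,\partial_t)F(t),\qquad\text{where }E_n(\partial_t)F=0\text{ for some }n.
\]
It solves $p_t=\G p$, because its flux at $S$ is $e^{|Z|\partial_t}E(\partial_t)F=0$. Here and in the next lemma, functions may be scalar or $H$-valued.

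\begin{lemma}\label{rep}
Let $f\in L^2(0,S)$. The formula
\begin{equation}\label{contour}
e^{t\G}f=\frac1{2\pi i}\int_\Gamma e^{\lambda t}\Psi(\cdot,\lambda)\frac{g_f(\lambda)}{E(\lambda)}\,d\lambda
\end{equation}
holds in $L^2(0,S)$ for $t>|Z|$, and in $L^2(I)$ for $t>\tau_+$. One sequence of elementary solutions converges to $e^{t\G}f$ in both senses, locally uniformly in $t$. If $f$ is supported in $[s_0,S]$ with $s_0\ge s_2$, then $e^{t\G}f=0$ on $I$ for $t<\zeta(s_0)-\zeta(s_2)$.
\end{lemma}

\begin{proof}
For $\Re\lambda\le1$, Lemma \ref{det} bounds $g_f\Psi$ and $e^{\lambda\zeta}\mathcal R_\lambda\mathcal N\tilde f$ at the point $s$ by
\begin{equation}\label{growth}
C\exp\big((\zeta(s)-|Z|)\Re\lambda+o(|\lambda|)\big).
\end{equation}
On $I$ we have $|Z|-\zeta=\tau_+$. We argue on $I$; the other case is identical.

Take $\tau_+<t'<t$. By \eqref{res} and \eqref{minmod}, the function $e^{\lambda t'}(\lambda-\G)^{-1}f|_I$ is bounded on $\Gamma$ and subexponential between $\Gamma$ and the line $\Re\lambda=1$. It is bounded on that line by dissipativity. By the Phragm\'en--Lindel\"of principle, it is bounded in between. We can therefore move the Laplace inversion integral to $\Gamma$. To have absolute convergence, insert the factor $(2-\lambda)^{-2}$ and remove it afterwards by applying $(2-\partial_t)^2$. The second term of \eqref{res} is entire and contributes nothing, by \eqref{growth}. This proves \eqref{contour}.

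Replacing $\Gamma$ by the boundary of $\Sigma\cap\{|\lambda|<r_l\}$ gives elementary solutions. They converge by \eqref{minmod} and \eqref{growth}.

Let $f$ be supported in $[s_0,S]$, and set $c=\zeta(s_0)-\zeta(s_2)$. The second term of \eqref{res} vanishes on $I$, and the first is at most $e^{-c\lambda+o(\lambda)}$ as $\lambda\to+\infty$. A bounded function whose Laplace transform decays in this way vanishes on $(0,c)$.
\end{proof}

Put $\psi_1=\psi(s_1,\cdot)$ and $j_1=j(s_1,\cdot)$. Splitting the integral in \eqref{qJ} at $s_1$ gives, for $s\ge s_1$,
\begin{equation}\label{restart}
\psi(s)-\int_{s_1}^s(1-W(r,s))\rho_\lambda(r)\psi(r)\,dr=W(s_1,s)\psi_1+(1-W(s_1,s))j_1.
\end{equation}
This has two consequences.
\begin{itemize}
\item[(a)] The functions $\psi|_I$ and $E$ are linear combinations of $\psi_1$ and $j_1$ with coefficients in $\OO$. To see this, solve \eqref{restart} with $\mathcal R_\lambda$.
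\item[(b)] The functions $\psi_1$ and $j_1$ are obtained from $\psi|_I$ by bounded functionals on $L^2(I)$ which are affine in $\lambda$. Indeed, $W(s_1,\cdot)$ and $1-W(s_1,\cdot)$ are linearly independent on $I$, by {\bf(H4)}.
\end{itemize}

\begin{lemma}\label{bezout}
For $\delta\ge0$, consider the equation
\begin{equation}\label{bez}
B_1\psi_1+B_2j_1=e^{\delta\lambda},\qquad B_1,B_2\in\OO.
\end{equation}
It has a solution if $\delta+\zeta(s_1)>\tau_-$, and has none if $\delta+\zeta(s_1)<\tau_-$.
\end{lemma}

\begin{proof}
We have $W(r,s)=0$ for $r<z<s$. If $z=s_1$, then {\bf(H4)} also gives $W(r,s_1)=0$ for $r<z$. So, between $z$ and $s_1$, the function $\psi$ equals $j(z,\lambda)$ times the solution of
\[
e(s)=1+\int_z^s(1-W(r,s))(\lambda+\mu_2(r))e(r)\,dr.
\]
In particular $j(z,\cdot)$ divides both $\psi_1$ and $j_1$. If $(0,z)\not\subset Z$, then $j(z,\cdot)$ is nonconstant and of growth $e^{o(|\lambda|)}$. It therefore has a zero, and \eqref{bez} is impossible.

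Let $(0,z)\subset Z$. Then $\zeta(s_1)=z$, and $j(z,\cdot)$ is a positive constant, which we divide out. We must compare $\delta$ with $\vartheta$. If $z=s_1$, then $\psi_1=1$ and there is nothing to prove. Otherwise the zeros of $\psi_1$ are the numbers $-\nu_n$ of \eqref{SL}. With $W=W(\cdot,s_1)$, we have $(W\kappa e')'=(\lambda+\mu_2)We$. Multiplying by $\bar e$ and integrating shows that these zeros are real, so \eqref{genus}--\eqref{div} apply to $\psi_1$. If a dot denotes $\partial_\lambda$, then $(W\kappa(\dot e'e-e'\dot e))'=We^2$. Integrating over $(z,s_1)$ gives
\begin{equation}\label{lagr}
\dot\psi_1(-\nu_n)\,j_1(-\nu_n)=-1/c_n.
\end{equation}

If $\delta>\vartheta$, set
\[
B_2(\lambda)=-\sum_nc_ne^{-\delta\nu_n}\frac{\psi_1(\lambda)}{\lambda+\nu_n}.
\]
By the maximum principle, each quotient is bounded by $\psi_1(|\lambda|+2)$, so $B_2\in\OO$. By \eqref{lagr}, $e^{\delta\lambda}-B_2j_1$ vanishes at the simple zeros $-\nu_n$. Its quotient $B_1$ by $\psi_1$ lies in $\OO$, by \eqref{div}.

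Conversely, assume \eqref{bez}. The residue of $B_2/\psi_1$ at $-\nu_n$ is then $-c_ne^{-\delta\nu_n}$. Integrating around $\Sigma\cap\{|\lambda|<r_l\}$ gives $\sum_{\nu_n<r_l}c_ne^{-\delta\nu_n}\le e^{o(r_l)}$. The terms are positive and $r_{l+1}\le4r_l$. Hence $\sum c_ne^{-t\nu_n}<\infty$ for every $t>\delta$, that is, $\delta\ge\vartheta$.
\end{proof}

\begin{remark}\label{theta0}
Since $\sum1/\nu_n<\infty$, we have $\vartheta=0$ whenever $c_n\le e^{o(\nu_n)}$. If $1/\kappa\in L^1(z,s_1)$, then $W(\cdot,s_1)$ is bounded below and $e_n\ge1/2$ on $(z,z+c/\nu_n)$. So $c_n=O(\nu_n)$.

Suppose next that $\kappa$ is comparable to $(s-z)^\alpha$ near $z$, with $\alpha\ge1$. Choose $\ell=c\nu_n^{-1/\alpha}$ such that $8\kappa\nu_n\le1$ on $(z,z+\ell)$. Let $J$ be the flux of $e_n$. The ratio $\xi=J/e_n$ starts from $1$ and solves $\xi'=\mu_2-\nu_n+\xi(1-\xi)/\kappa$, so it cannot cross $1/2$ on this interval. Hence $J'\ge-2\nu_nJ$. By \eqref{qJ}, $e_n$ is an average of earlier values of $J$, so $e_n\ge e^{-2\nu_n\ell}$ there. Integrating over $(z+\ell/2,z+\ell)$ gives $\log c_n\le C\nu_n^{1-1/\alpha}\log\nu_n$ for large $n$. In both cases $\vartheta=0$.
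\end{remark}

\subsection{Observation during a short time}

Let $\Pi_R$ be the spectral projection of $P$ on $[0,R]$.

\begin{proposition}\label{spec}
There is $C>0$ such that $\|f\|_H\le Ce^{C\sqrt R}\|\one_\omega f\|_H$ whenever $R\ge1$ and $f=\Pi_Rf$.
\end{proposition}

\begin{proof}
We may assume $\overline\omega\subset(0,1)$ and $\|f\|_H=1$. Put $\epsilon=\|f\|_{L^2(\omega)}$. Fix an interval $\omega'\Subset\omega$ and a point $x_0\in\omega'$. The function $\Phi(\cdot,\eta)=P^{-1/2}\sinh(\eta P^{1/2})f$ is entire in $\eta$, with norm at most $|\eta|e^{|\eta|\sqrt R}$. In $\omega\times(0,1)$ it solves $(\gamma\Phi_x)_x+(\sigma^{-1}\Phi_\eta)_\eta=0$, with $\Phi=0$ and $\Phi_\eta=f$ at $\eta=0$. This equation is uniformly elliptic with Lipschitz coefficients. The interior H\"older stability of its Cauchy problem \cite[Theorem 1.7]{ARRV} gives $\theta\in(0,1)$ such that
\[
\|\Phi\|_{L^2(\omega'\times(1/4,1/2))}\le C\epsilon^\theta\big(\epsilon+\|\Phi\|_{L^2(\omega\times(0,1))}\big)^{1-\theta}\le Ce^{\sqrt R}\epsilon^\theta.
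\]
Apply the two-constants theorem to the $L^2(\omega')$-valued entire function $\int_{1/4}^\eta\Phi$, and then Cauchy's estimates at $\eta=0$. For each fixed $\varrho>1$ we obtain constants $C$ and $\theta'>0$ with
\begin{equation}\label{jets}
\|L^nf\|_{L^2(\omega')}\le(2n+2)!\,\varrho^{-2n}\,Ce^{C\sqrt R}\epsilon^{\theta'},\qquad n\ge0.
\end{equation}

For $i=0,1$, let $\phi^i(x,\lambda)=\sum_n\phi^i_n(x)\lambda^n$ solve $L\phi=\lambda\phi$, with Cauchy data $(1,0)$ and $(0,1)$ at $x_0$ respectively. For $|\lambda|\ge1$ and $x>x_0$, the quantity $\mathcal E=|\phi|+|\lambda|^{-1/2}(1-x)^{M/2}|\gamma\phi'|$ satisfies $\mathcal E'\le C|\lambda|^{1/2}(1-x)^{-M/2}\mathcal E$. A symmetric estimate holds for $x<x_0$. Since $M<2$, we get $|\phi^i|\le Ce^{C\sqrt{|\lambda|}}$ on $(0,1)$. Therefore $|\phi_n^i|\le CC_0^{2n}/(2n)!$ for some $C_0>1$.

The identity
\[
f(x)=\sum_n\big[\phi_n^0(x)(L^nf)(x_0)+\phi^1_n(x)(L^nf)'(x_0)\big]
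\]
holds for each eigenfunction, hence for $f$. The Cauchy data of a function $g$ at $x_0$ are bounded by $C(\|g\|_{L^2(\omega')}+\|Lg\|_{L^2(\omega')})$. So \eqref{jets} with $\varrho=2C_0$ gives $\|f\|_\infty\le Ce^{C\sqrt R}\epsilon^{\theta'}$. We conclude with
\[
1=\|f\|_H^2\le C\|f\|_\infty^{2-M}\|f'\|_{L^2}^M\int_0^1(x(1-x))^{-M/2}dx\le CR^{M/2}\|f\|_\infty^{2-M}.\qedhere
\]
\end{proof}

Different cells may have equal or extremely close eigenvalues, and all we know about the $\lambda_n$ is that $\sum1/\lambda_n<\infty$. The next proposition needs no more. It measures a solution through the functions $E_n(\partial_t)v$, which form a dissipative cascade. Let $X=L^2(I;H)$.

\begin{proposition}\label{muntz}
Let $v:\mathbb R\to X$ satisfy $E_{n_0}(\partial_t)v=0$ for some $n_0$. Set
\[
v_n=E_n(\partial_t)v,\qquad N(t)=\sup_{n\ge0}2^n\|e^{-tP}v_n(t)\|_X\quad(t\ge0).
\]
Then $N$ is nonincreasing. For each $\eps>0$ there is $C$, independent of $v$, $n_0$ and $t_0\ge0$, such that
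\[
N(t_0+\eps)\le C\,\Obs,\qquad\Obs^2=\int_{t_0}^{t_0+\eps}\|\one_\omega e^{-tP}v(t)\|_X^2\,dt.
\]
\end{proposition}

\begin{proof}
For $R\ge1$, let $n_R$ be the number of indices $n$ with $\lambda_n\le R$.

\emph{Step 1: high frequencies.} The functions $U_n=2^ne^{-tP}v_n$ vanish for $n\ge n_0$ and satisfy
\[
U_{n-1}'=-(\lambda_n+P)U_{n-1}+\tfrac12\lambda_nU_n.
\]
Fix $t'\ge0$. By Duhamel's formula, a bound $\|U_n(t)\|\le e^{-c(t-t')}N(t')$ for $t\ge t'$ passes to $U_{n-1}$ if $0\le c\le\lambda_n/2$. On the range of $1-\Pi_R$, the condition $c\le R+\lambda_n/2$ suffices. Downward induction shows that $N$ is nonincreasing and that
\begin{equation}\label{high}
\max\Big\{\sup_{n\ge n_R}\|U_n(t)\|,\ \sup_{n\ge0}\|(1-\Pi_R)U_n(t)\|\Big\}\le e^{-R(t-t')/2}N(t').
\end{equation}

\emph{Step 2: low frequencies.} Let $n<n_R$ and $n_R/R\le\delta\le1$. For $n<i\le n_R$, let $\Lambda_i$ be the convolution of the probability densities $\lambda_le^{-\lambda_lr}\one_{r>0}$ with $n<l\le i$. On $r>0$ we have $0\le\Lambda_i\le R$ and $\Lambda_i'=\lambda_i(\Lambda_{i-1}-\Lambda_i)$, where $\Lambda_n=0$. Thus $\Lambda=\Lambda_{n_R}$ satisfies $|\Lambda^{(l)}|\le R(2R)^l$ on $r>0$. As distributions, $E_{n_R}(\partial_r)\Lambda=E_n(\partial_r)\delta_0$, where $\delta_0$ is the Dirac mass.

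Choose a smooth function $0\le\chi\le1$, equal to $1$ near $(-\infty,0]$ and to $0$ near $[\delta,\infty)$, with $|\chi^{(l)}|\le(Cn_R/\delta)^l\le(CR)^l$ for $l\le n_R$. It is obtained by convolving a step function with $n_R$ mollifiers of width $\delta/(4n_R)$. The function $\Theta=E_{n_R}(\partial_r)((1-\chi)\Lambda)$ is supported in $[0,\delta]$, and
\[
|\Theta|\le R\prod_{\lambda_i\le R}(1+CR/\lambda_i),\qquad E_n(\partial_r)\delta_0=\Theta+E_{n_R}(\partial_r)(\chi\Lambda).
\]
Convolution with $v$ gives $v_n=\Theta*v+(\chi\Lambda)*v_{n_R}$.

Let $[t-2\delta,t]\subset[t_0,t_0+\eps]$. Evaluate this identity at $t$ and apply $\Pi_Re^{-tP}$. Since $e^{-rP}$ is a contraction,
\[
2^{-n}\|\Pi_RU_n(t)\|\le\|\Theta\|_\infty\int_{t-\delta}^t\|\Pi_RU_0\|+R\int_{t-\delta}^t\|U_{n_R}\|.
\]
By Proposition \ref{spec}, $\|\Pi_RU_0\|\le Ce^{C\sqrt R}(\|\one_\omega U_0\|+\|(1-\Pi_R)U_0\|)$. Using \eqref{high} with $t'=t-2\delta$, we arrive at
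\begin{equation}\label{step}
N(t)\le e^{\varphi(R)}\big(\Obs+e^{-R\delta/2}N(t-2\delta)\big),\qquad\varphi(R)=C\sqrt R+C\sum_{\lambda_i\le R}\log\frac{2R}{\lambda_i}.
\end{equation}
We take $C$ large enough that $\varphi(R)\ge n_R$.

\emph{Step 3: iteration.} Put $\varphi_l=\varphi(2^l)$. The decisive estimate is
\[
\sum_{l\ge0}2^{-l}\varphi_l\le C+C\sum_i\sum_{2^l\ge\lambda_i}2^{-l}\log\frac{2^{l+1}}{\lambda_i}\le C+C'\sum_i\frac1{\lambda_i}<\infty.
\]
So the lengths $\delta_l=2^{1-l}(\varphi_l+2\varphi_{l+1})$ are summable. Choose $l_0\ge1$ with $2\sum_{l\ge l_0}\delta_l\le\min\{\eps,1\}$. Define $T_{l_0}=t_0+\eps$, $T_{l+1}=T_l-2\delta_l$ and $x_l=e^{-2\varphi_l}N(T_l)$. Then \eqref{step} gives $x_l\le e^{-\varphi_l}\Obs+x_{l+1}$. Since $N$ is bounded, $x_l\to0$. Summing over $l\ge l_0$ proves the proposition.
\end{proof}

\begin{proposition}\label{pulse}
Assume $\tau_-<\infty$, and let $t_->\tau_-$, $t_+>\tau_+$ and $\eps>0$. There is $C$ such that, for all $t_0\ge t_+$ and $f\in\mathcal H$,
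\begin{equation}\label{pul}
\|e^{(t_0+\eps+t_-)\bA}f\|^2+\sup_{t\ge t_0+\eps}\|\CC e^{t\bA}f\|^2\le C\int_{t_0}^{t_0+\eps}\|\CC e^{t\bA}f\|^2dt.
\end{equation}
\end{proposition}

\begin{proof}
Here $\zeta=z$ on $I$, and $t_0+t_->z+\tau_+=|Z|$. By Lemma \ref{rep}, it suffices to treat $e^{-tP}p(t)$, where $p=\Psi(\cdot,\partial_t)F$ is an elementary solution. Apply Proposition \ref{muntz} to $v=p|_I$. Since $N$ is nonincreasing, this bounds the supremum in \eqref{pul}.

Fix $t'\in(\tau_-,t_-)$. By Lemma \ref{bezout} and (b), there is $B\in\OO$, with values in the dual of $L^2(I)$, such that $B(\lambda)[\Psi(\cdot,\lambda)|_I]=e^{t'\lambda}$. Therefore
\[
p(\cdot,t+t_-)=\mathcal F(\partial_t)v(t),\qquad\mathcal F(\lambda)=e^{(t_--t')\lambda}\,\Psi(\cdot,\lambda)B(\lambda).
\]
The operators $\mathcal F(\lambda):L^2(I)\to L^2(0,S)$ decay exponentially in $\Sigma$. Newton's interpolation formula at the points $-\lambda_n$ gives the finite sum
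\[
\mathcal F(\partial_t)v=\sum_n\mathcal F_nv_n,\qquad\mathcal F_n=\frac1{2\pi i\,\lambda_{n+1}}\int_\Gamma\frac{\mathcal F(\lambda)}{E_{n+1}(\lambda)}\,d\lambda.
\]
On $\Gamma$ we have $|E_{n+1}|\ge2^{-(n+1)/2}$, so $\|\mathcal F_n\|\le C2^{n/2}$. These operators act in $s$ only, and so commute with $e^{-tP}$. Hence
\[
\|e^{-(t+t_-)P}p(t+t_-)\|\le C\sum_n2^{-n/2}N(t).
\]
Take $t=t_0+\eps$ and use Proposition \ref{muntz}.
\end{proof}

\subsection{Proof of the main result: the upper bound}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We follow the age characteristics, as in \cite{MTZ}. Since $T>T_*$, we can choose $t_\pm>\tau_\pm$ and $\eps>0$ such that $a_1+2\eps<\min\{a_2,\hat a\}$ and the times
\[
T_1=t_++a_1+2\eps,\qquad T_2=T-t_-
\]
satisfy $T_2-T_1>A-a_2+\eps$. Write $q(t)=e^{t\bA}w(t)$, where $w(t)=\mathbb S(t)q_0$ is an $\mathcal H$-valued solution of \eqref{char}. Let $\Obs^2$ now denote the integral in \eqref{OI}.

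\emph{Step 1: the renewal term.} Let $t\in(T_1,T_2)$. Since $\beta=0$ below $\hat a$, we have $h(t)=\pi_1(a)w(a,t-a)$ for $a<a_1+2\eps$. Apply \eqref{pul} to $f=h(t)$ with $t_0=t-a_1-2\eps$. As $e^{t\bA}$ is a contraction semigroup,
\[
\mathcal M(t):=\|e^{T\bA}h(t)\|^2+\sup_{t'\ge t-\eps}\|\CC e^{t'\bA}h(t)\|^2\le C\int_{a_1+\eps}^{a_1+2\eps}\|\CC q(a,t-a)\|^2da.
\]
Hence $\int_{T_1}^{T_2}\mathcal M\le C\,\Obs^2$.

\emph{Step 2: ages $a>a_2-\eps$.} Use \eqref{char} with $t=T_2$ and $r=T_2-T_1>A-a$. Only the integral term remains. Since $\pi_1$ is nonincreasing, Step 1 gives $\|e^{T\bA}w(a,T_2)\|\le C\,\Obs$.

\emph{Step 3: ages $a<a_2-\eps$.} Put $r_a=\max\{a_1-a,0\}$. Use \eqref{char} with $t=T_2$ and $r\in(r_a,r_a+\eps)$, so that $a+r\in(a_1,a_2)$. If $a\le a_1$, the integral term vanishes. If $a>a_1$, then $r<\eps$, and $\|\CC e^{(T_2-r)\bA}h(T_2-\xi)\|^2\le\mathcal M(T_2-\xi)$ for $0<\xi<r$. In both cases,
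\[
\|\CC e^{(T_2-r)\bA}w(a,T_2)\|\le\|\CC q(a+r,T_2-r)\|+C\,\Obs.
\]
Now apply \eqref{pul} to $f=w(a,T_2)$ with $t_0=T_2-r_a-\eps\ge t_+$. This gives
\[
\|e^{T\bA}w(a,T_2)\|^2\le C\int_{r_a}^{r_a+\eps}\|\CC q(a+r,T_2-r)\|^2dr+C\,\Obs^2.
\]

Integrating Steps 2 and 3 in $a$ yields $\|e^{T\bA}w(T_2)\|_K\le C\,\Obs$. Since $q(T)=\mathbb S(t_-)e^{T\bA}w(T_2)$, inequality \eqref{OI} follows.
\end{proof}

\section{Optimality of the time}\label{opt}

The first lemma accounts for $\tau_-$ and the second for $\tau_+$. In both, solutions are scalar valued.

\begin{lemma}\label{nec}
Let $0\le t_*\le T$. Suppose that every elementary solution satisfies
\begin{equation}\label{late}
\|p(T)\|_{L^2(0,S)}\le C\|p\|_{L^2(I\times(t_*,T))}.
\end{equation}
Then $t_*<T$ and $T-t_*\ge\tau_-$.
\end{lemma}

\begin{proof}
The choice $F=e^{-\lambda_1t}$ shows that $t_*<T$. By \eqref{late} and the Hahn--Banach theorem, there are $h_1,h_2\in L^2(I\times(t_*,T))$ such that
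\[
\int_0^Sp(T)=\iint h_1p,\qquad\int_0^S\mu_2\,p(T)=\iint h_2p
\]
for all elementary solutions. Apply the first identity to $p_t$ and add the second. Since $\int_0^S(\lambda+\mu_2)\Psi\,ds=e^{\lambda|Z|}E-1$, the left side equals $-F(T)$. We may take $F=t^le^{-\lambda_nt}$ for every $l$ smaller than the multiplicity of $\lambda_n$. It follows that $E$ divides the entire function
\[
e^{\delta\lambda}+\int_{t_*}^T\!\!\int_I(\lambda h_1+h_2)\,e^{\lambda(t-t_*)}\psi(s,\lambda)\,ds\,dt,\qquad\delta=T-t_*-\zeta(s_1).
\]
The integral belongs to $\OO$. Evaluating at $-\lambda_n\to-\infty$ therefore gives $\delta\ge0$. By \eqref{div}, the quotient by $E$ belongs to $\OO$. By (a), we obtain a solution of \eqref{bez}, and Lemma \ref{bezout} gives $T-t_*\ge\tau_-$.
\end{proof}

\begin{lemma}\label{hide}
Let $0\le t_0<\tau_+$. Let $Y$ be the space of solutions $p=e^{t\G}f$ that vanish on $I$ for $t<t_0$. Then $Y$ contains a solution with $p(t)\ne0$ for all $t$. Moreover, every elementary solution is a limit of members of $Y$, in $L^2(I)$ for $t>\tau_+$ and in $L^2(0,S)$ for $t>|Z|$, locally uniformly in $t$.
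\end{lemma}

\begin{proof}
Choose $s_0\in(s_2,S)$ and $\eps>0$ with $\zeta(s_0)-\zeta(s_2)>t_0+\eps$. For fixed $\lambda$, the functional $f\mapsto g_f(\lambda)$ is nonzero on $L^2(s_0,S)$, because $\tilde f=\one_{(S-\eta,S)}$ gives $g_f=\eta+O(\eta^2)$. By Baire's theorem, there is $f\in L^2(s_0,S)$ with $g_f(-\lambda_n)\ne0$ for all $n$. By Lemma \ref{rep}, $e^{t\G}f$ vanishes on $I$ for $t<t_0+\eps$. Its Laplace transform \eqref{res} has a pole, so $e^{t\G}f$ is never zero.

Take a nonzero function $0\le\chi\in C_c^\infty(0,\eps)$. Set $f_0=\int\chi(t)e^{t\G}f\,dt$ and $g(\lambda)=g_f(\lambda)\int\chi(t)e^{\lambda t}dt$. For each polynomial $Q$, the solution $e^{t\G}Q(\G)f_0$ belongs to $Y$. It is given by \eqref{contour} with $Qg$ in place of $g_f$.

Replace $Q$ by $E(0)QE_{n'}/E_n$ and let $n'\to\infty$. The bound \eqref{minmod} on $\Gamma$ is uniform over subproducts, so dominated convergence applies in both of the stated senses. The limit is
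\[
\frac1{2\pi i}\int_\Gamma e^{\lambda t}\Psi(\cdot,\lambda)\frac{Q(\lambda)g(\lambda)}{E_n(\lambda)}\,d\lambda.
\]
Since $g$ does not vanish at the zeros of $E_n$, every elementary solution has this form for suitable $n$ and $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
Let $T_a=a_1+A-a_2$ in case (ii), and $T_a=\max\{a_1,A-a_2\}$ in case (iii). In both cases $T_a>0$. Suppose that \eqref{OI} holds for some $T<T_a+\tau_-+\tau_+$. We use product solutions, in which the size factor is unobserved at first and the age factor is unobserved next.

Null controllability persists at later times, and $\tau_-+\tau_+\ge|Z|$. So we may increase $T$, keeping the strict inequality above, and assume the following:
\begin{itemize}
\item $T>|Z|$, and in case (ii) also $T>\tau_++a_1$;
\item there is $t_*\in(\tau_+,\tau_++T_a)$ with either $t_*=T$ or $0<T-t_*<\tau_-$.
\end{itemize}
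By Lemma \ref{nec}, it is enough to prove \eqref{late} to reach a contradiction. If $\tau_+>0$, choose $t_0\in[0,\tau_+)$ with $t_*<t_0+T_a$, and let $Y$ be as in Lemma \ref{hide}. If $\tau_+=0$, let $t_0=0$ and let $Y$ contain all solutions.

Apply \eqref{OI} to the product of a scalar solution $w(t)=\mathbb S(t)w_0$, a solution $p\in Y$, and an eigenmode of $e^{-tP}$. We get
\begin{equation}\label{prod}
\|w(T)\|^2\,\|p(T)\|^2\le C\int_{t_0}^T\|w(t)\|_{L^2(a_1,a_2)}^2\,\|p(t)\|^2_{L^2(I)}\,dt.
\end{equation}

\emph{Step 1: $\mathbb S(t)$ has dense range for all $t$.} It suffices to show that the forward semigroup $\mathbb S(\delta)^*$ is injective for $\delta<A$. If it annihilates $y_0$, then $y_0=0$ on $(0,A-\delta)$ and the birth rate is zero during $(0,\delta)$. Thus
\[
\int_{A-\delta}^{A-t}(\pi_1\beta)(a+t)\,\frac{y_0(a)}{\pi_1(a)}\,da=0\qquad\text{for a.e.\ }t\in(0,\delta).
\]
Titchmarsh's theorem \cite{T} states that if $f,g\in L^1_{\rm loc}([0,\delta))$, $f*g=0$ on $(0,\delta)$ and $0\in\supp f$, then $g=0$. Since $A\in\supp\beta$, it applies to $f=(\pi_1\beta)(A-\cdot)$ and $g=(y_0/\pi_1)(A-\delta+\cdot)$. Hence $y_0=0$.

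\emph{Step 2: choice of the age factor.} Put $t_1=t_0+a_1$ in case (ii), and $t_1=t_0$ in case (iii). Then $t_1<T$. If $t_*-t_1<A-a_2$, which is always so in case (ii), take a nonzero $\phi\ge0$ supported close to $A$. Otherwise $t_*-t_1<a_1$, and we take it supported just below $a_1$. By \eqref{char}, if the support is small enough, $\mathbb S(t-t_1)\phi$ vanishes on $(a_1,a_2)$ for $t_1\le t<t_*$.

Moreover $\mathbb S(T-t_1)\phi\ne0$. Indeed, choose $r\in\mathbb R$ with $\int\pi_1\beta e^{-ra}da=1$. The positive function $e^{-ra}\pi_1(a)$ is an eigenfunction of the forward semigroup, and it is not orthogonal to $\phi$.

By Step 1, there are solutions $w^n$ with $w^n(t_1)\to\phi$. In case (ii), $\beta$ vanishes on $(0,a_2)$, so \eqref{char} gives
\[
\sup_{t_0<t<t_1}\|w^n(t)\|_{L^2(a_1,a_2)}\le C\|w^n(t_1)\|_{L^2(0,a_2)}\longrightarrow0.
\]

\emph{Step 3: conclusion.} Passing to the limit in \eqref{prod} gives \eqref{late} for all $p\in Y$. Since $t_*>\tau_+$ and $T>|Z|$, Lemma \ref{hide} extends it to all elementary solutions. This contradicts Lemma \ref{nec}.
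\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
Null controllability of \eqref{size} in time $T$ is equivalent to \eqref{late}, with $t_*=0$, for all solutions $p=e^{t\G}f$. It implies $T\ge\tau_-$ by Lemma \ref{nec}, and $T\ge\tau_+$ by the first assertion of Lemma \ref{hide}.

Conversely, Propositions \ref{muntz} and \ref{pulse} hold with the same proofs for $H=\mathbb C$, $P=0$ and $\one_\omega$ replaced by $1$. So \eqref{size} is null controllable for $T>\tau_-+\tau_+$. Apply this to the same equation posed on $(0,s_2)$ and on $(s_1,S)$. The waiting times of these two problems are $(\tau_-,0)$ and $(0,\tau_+)$. For $T>\max\{\tau_-,\tau_+\}$, we obtain solutions $y^-$ and $y^+$ which start from the restrictions of $y_0$ and vanish at time $T$. Let $u^\pm$ be their controls and $J^\pm$ their fluxes.

Choose a Lipschitz function $\chi$, equal to $1$ on $(0,s_1)$ and to $0$ on $(s_2,S)$, with $\chi(s_1)=1$, $\chi(s_2)=0$ and $\kappa\chi'\in C_c^\infty(I)$. The domain of the size operator is defined by local conditions. Hence $y=\chi y^-+(1-\chi)y^+$ solves \eqref{size} with
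\[
u=\chi u^-+(1-\chi)u^++\chi'(J^--J^+)-\partial_s\big(\kappa\chi'(y^--y^+)\big).
\]
This is a direct computation for strong solutions. It extends to mild solutions by density, because the mirror image of \eqref{energy} bounds $y_s^\pm$ in $L^2(I\times(0,T))$. The same bound gives $u\in L^2(I\times(0,T))$. Finally, $y(0)=y_0$ and $y(T)=0$.
\end{proof}

\begin{remark}
The spatial operator was used only through its nonnegativity, its self-adjointness, the existence of an eigenfunction, and Proposition \ref{spec}. The Dirichlet Laplacian on a smooth bounded connected domain has these properties for every nonempty open $\omega$ \cite{JL}. Theorem \ref{main} therefore also holds for such habitats, in any dimension.
\end{remark}

\end{document}
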